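# One Rollout per Candidate Suffices: Horizon-Free Soft Best-of-N Token Ordering without Exact Process Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward-guided token ordering draws $N$ candidate positions at each of $T$ steps and selects one according to its process reward. Bu et al. bound the terminal KL error of this Soft Best-of-$N$ (Soft-BoN) rule by $T\sinh^2(\beta/2)/N$, where $\beta$ is the inverse temperature, assuming exact process rewards. We remove that assumption and strengthen the conclusion. If each candidate is scored by $K\ge1$ rollouts, the error is at most $2\lambda^2(1+\lambda)^6$ with $\lambda=(e^\beta-1)/N$. This bound does not depend on $T$, holds with a single rollout, allows stochastic token updates, and is tight up to an absolute constant for $\lambda\le1$. For deterministic hosts and $K=1$ we determine the worst-case leading constant exactly. It is strictly smaller than the constant for exact process rewards. Unbiasedness alone does not explain these results, since general unbiased weights incur error of order $T/N^2$. The same proof gives a horizon-free, exponentially small error for Metropolis selection from the same shortlist.

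## 1 Introduction

A masked diffusion model must decide which position to reveal next. DPRM [1] derives this decision from a terminal reward. The Doob transform assigns each position a process reward, and Soft-BoN [2] approximates the resulting Gibbs policy from $N$ sampled candidates. For rewards in $[0,1]$, Theorem 3.2 of [1] states that

$$
\mathrm{KL}(\nu_\beta\,\|\,\widehat\nu_N)\le \frac{T\sinh^2(\beta/2)}{N}. \tag{1}
$$

The theorem needs the exact process reward, which is an expectation over all completions. When no reusable value table is available, [1] estimates it from sampled continuations. Its guarantee explicitly excludes estimated rewards.

Existing results give only part of what is needed. One resampling step with bounded weights has bias $O(1/N)$ [3, 4], which leads to KL error $O(1/N^2)$. Other selection rules converge exponentially in one step [5, 6]. Summing such bounds over a trajectory still costs a factor $T$. Recent depth-independent guarantees concern Gaussian diffusions with smooth, noise-free value functions [7]. A rollout, in contrast, adds noise of constant size at every step. This leads to the question:

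*can a fixed number of noisy rollouts per step keep the terminal error small at every horizon?*

It can, and one rollout per candidate is enough. The selection bias depends on how the conditional law of the terminal reward differs between candidates. Along a trajectory these laws evolve by conditioning, so their squared changes have a bounded sum. Two difficulties remain. The bias is a different functional of that law at every state. Also, with stochastic tokens, the target process alternates between tilted and untilted steps. We construct two potentials that increase in expectation under both kinds of step and control all these functionals at once.

| Result | Weights | Terminal KL, with $\lambda=(e^\beta-1)/N$ |
|---|---|---|
| [1, Thm. 3.2] | exact | at most $T\sinh^2(\beta/2)/N$ |
| Theorem 3.1 | $K\ge1$ rollouts | worst case $\Theta(\lambda^2)$ for $\lambda\le1$, over all horizons |
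| Theorem 3.2 | one rollout, deterministic host | exact worst-case coefficient of $N^{-2}$ |
| Theorem 3.3 | any unbiased weights | worst case $\Theta_\beta(T/N^2)$ |
| Theorem 3.4 | rollouts, Metropolis selection | exponentially small in $N$, for all horizons |

## 2 Rollout Scores as a Plug-in for Soft-BoN Ordering

### 2.1 Hosts and the Gibbs Target

A *host* has finite state and action sets and a horizon $T$. The state includes the time index. The base process starts from $S_0\sim\rho$ and evolves by

$$
A_t\sim q(\cdot\mid S_t),\qquad S_{t+1}\sim P(\cdot\mid S_t,A_t).
$$

Here $q$ proposes a position and $P$ is the token update. Actions are restricted to the support of $q$. The host is *deterministic* if every $P(\cdot\mid s,a)$ is a point mass. The output $X_T$ is a function of $S_T$, and $R(X_T)\in[0,1]$. Fix $\beta>0$ and write

$$
W=e^{\beta R(X_T)},\qquad B=e^\beta,\qquad d=B-1,\qquad \lambda=d/N.
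$$

A *node* $v$ is either a state $s$ or a pair $(s,a)$. Let $h(v)$ be the mean of $W$ under the base process started at $v$. The exact process reward is $\beta^{-1}\log h(s,a)$, and the Gibbs policy is

$$
\pi^\star(a\mid s)=\frac{q(a\mid s)\,h(s,a)}{h(s)}.
$$

Let $\mathbb P^\star$ be the trajectory law generated by $\rho$, $\pi^\star$ and $P$, and let $\nu_\beta$ be the law of its output. This is the reference of [1]. For a deterministic host with a fixed initial state, $\nu_\beta$ is the base output law tilted by $e^{\beta R}$.

### 2.2 Rollout Soft-BoN

At state $s$, the controller proceeds as follows.

1. Draw $a_1,\dots,a_N$ i.i.d. from $q(\cdot\mid s)$, keeping duplicates.
2. For each $j$, run $K$ independent base-process rollouts from $(s,a_j)$. Let $Z_j$ be the average of their values of $W$.
3. Select $a_j$ with probability $Z_j/\sum_iZ_i$.
4. Discard the rollouts and draw the next state afresh from $P(\cdot\mid s,a_j)$.

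The quantity $\beta^{-1}\log Z_j$ is the Monte Carlo position value of [1]. We allow $K=\infty$, meaning $Z_j=h(s,a_j)$, which is the setting of (1). Start from $\rho$ and average over all candidates and rollouts. Write $Q(a\mid s)$ for the resulting policy, $\widehat{\mathbb P}$ for its trajectory law, and $\widehat\nu_{N,K}$ for its output law.

## 3 Theory and Implications

This section states the results. Appendix C contains the proofs.

**Terminal error with estimated rewards.**

**Theorem 3.1 (Horizon-free rollout Soft-BoN).** *For every host, every $N\ge1$ and every $K\in\{1,2,\dots,\infty\}$,*

$$
\mathrm{KL}(\nu_\beta\|\widehat\nu_{N,K})\le
\min\left\{\frac12\Big(1+\frac1K\Big)^2\lambda^2(1+\lambda)^6,\ \frac{T\sinh^2(\beta/2)}{N}\right\}. \tag{2}
$$

*If the host is deterministic and $K=1$, then also*

$$
\mathrm{KL}(\nu_\beta\|\widehat\nu_{N,1})\le\frac{(e^\beta-1)^2}{8N^2}. \tag{3}
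$$

*Conversely, for all $N,K,\beta$, some deterministic host has error at least $\lambda^2/(8(2+\lambda)^2)$.*

The second term in (2) shows that the theorem contains (1). For $\varepsilon\le1/32$, the shortlist size needed to guarantee error $\varepsilon$ on all hosts lies between $d/(12\sqrt\varepsilon)$ and $\lceil2d/\sqrt\varepsilon\rceil$, whatever $K$ is. Bound (1) asks for $T\sinh^2(\beta/2)/\varepsilon$ candidates with exact values. Extra rollouts per candidate change the worst-case requirement by at most a constant factor.

**The leading constant.** Let $Z$ denote a candidate's weight, and define

$$
g_K(s,a)=\frac{\mathbb E[Z^2\mid s,a]}{h(s,a)},\qquad
\mathcal E_K=\mathbb E^\star\sum_{t<T}\frac{\operatorname{Var}_{a\sim\pi^\star(\cdot\mid S_t)}g_K(S_t,a)}{h(S_t)^2}.
$$

**Theorem 3.2 (Uniform expansion and sharp constant).** *For every host, every $K$ and $\lambda\le1$,*

$$
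\Big|\sqrt{2\,\mathrm{KL}(\mathbb P^\star\|\widehat{\mathbb P})}-\sqrt{\mathcal E_K}\,/N\Big|\le30\lambda^2. \tag{4}
$$

*The limit $c_K=\lim_{N\to\infty}N^2\sup\mathrm{KL}(\nu_\beta\|\widehat\nu_{N,K})$ exists, where the supremum is over deterministic hosts of all horizons. Moreover,*

$$
c_1=\frac{e^{2\beta}}6\max_{e^{-\beta}\le y\le1}(y-e^{-\beta})(1-y^3),\qquad
c_\infty=\frac{(e^\beta-1)^2}{8},
$$

*and $c_1\le c_K<c_\infty$ for every finite $K$.*

For deterministic hosts, one noisy rollout therefore has a smaller worst-case leading error than the exact process reward. The ratio $c_1/c_\infty$ tends to $4^{-1/3}\approx0.63$ as $\beta\to\infty$. This comparison concerns worst cases and need not hold on each individual host.

**Unbiasedness is not enough.**

**Theorem 3.3 (General unbiased weights).** *Replace the rollouts by fresh independent weights in $[1,B]$ whose law depends only on $(s,a_j)$ and whose mean is $h(s,a_j)$. Then the terminal KL is at most $T\lambda^2/8$. For every $T$ and $N\ge2$, there are a deterministic host and such weights for which it is at least*

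$$
\frac{T\tanh^4(\beta/2)}{32(N+1)^2}.
$$

So no argument based only on boundedness and unbiasedness can remove $T$ from (2). It matters that the noise comes from continuing the host process.

**A faster selection rule.** Replace step 3 by a Metropolis scan. Start with $J=1$. For $j=2,\dots,N$, set $J=j$ with probability $\min\{1,Z_j/Z_J\}$. Then select $a_J$. This rule uses the same rollouts and needs no knowledge of $h$ or of the reward range.

**Theorem 3.4 (Horizon-free Metropolis selection).** *For every host, every $K$ and $N\ge2e^\beta$, the output law $\widehat\nu^{\rm MH}_{N,K}$ satisfies*

$$
\mathrm{KL}(\nu_\beta\|\widehat\nu^{\rm MH}_{N,K})\le3\,(Ne^{-\beta})^2\,(1-e^{-\beta})^{2N}.
$$

Thus $O(e^\beta\log(1/\varepsilon))$ single rollouts per step suffice at every horizon.

## 4 Conclusion, Limitations and Future Work

Stagewise Soft-BoN does not need exact process rewards. With one rollout per candidate, its worst-case error has order $(e^\beta-1)^2/N^2$ once $N\ge e^\beta-1$, however long the trajectory is.

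The rollouts must follow the base process to the end, so one output costs $O(NKT^2)$ host steps. For a deterministic host, resampling complete trajectories once is cheaper. For a stochastic host, that shortcut changes the token kernel and is no longer an ordering policy. Our results do not cover biased bucket tables, hard top-$m$ selection or deduplicated shortlists. The exact worst-case constant remains open for $1<K<\infty$ and for stochastic hosts. We report no experiments.

## Appendix A: Roadmap

Appendix B discusses related work. Section C.1 expresses the marginal policy through a scalar function of the weight, called its profile. Section C.2 shows that a Lipschitz bound on the profile gives a horizon-free KL bound. Sections C.3–C.6 prove Theorems 3.1–3.4 in order.

## Appendix B: Extended Related Work

**One-step selection.** The exchangeability formula for Soft-BoN and the one-step form of (1) are from [2]. The faster one-step rate follows from classical bias estimates [3, 4], and we do not claim it. An $\Omega(1/N)$ KL converse is also stated in [2]. For the marginal law it is incompatible with that faster rate, and we do not use it. Metropolis selection dominates resampling in one step [5]. Our formula for its profile is a variant of the exact analyses in [15, 16].

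**Sequential guidance.** Stepwise resampling by soft values appears in [8]. Sequential Monte Carlo can need a particle count that grows with the horizon, even with exact values [9]. The depth-uniform sampler of [7] uses centered Gaussian candidates, smooth value functions and a whole-path correction. Rollout estimates are used in [10, 11]. The method of [12] scores each candidate by one prediction-head completion, which is not a rollout in our sense. We know of no earlier horizon-free bound for stepwise selection with a fixed number of rollouts.

**Techniques.** Size-biasing a random weight is the standard pseudo-marginal device [13]. Bounding martingale sums with a potential is Burkholder's method [14]. The new ingredients are the potentials of Lemma C.2, their use in Proposition C.3, and the extremal problem solved in Section C.4.

## Appendix C: Formal Statements and Proofs

### C.1 The marginal policy

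Put $\gamma=1/K$, $\alpha=1-\gamma$ and $u=1/h$. For a node $v$, let $\mu_v$ be the base law of $W$ started at $v$. Let $\mu_v^\star(dw)=u(v)\,w\,\mu_v(dw)$ be its size-biased version. The Markov property and the definition of $\pi^\star$ give

$$
\mu_{s,a}=\sum_{s'}P(s'\mid s,a)\,\mu_{s'}, \tag{5}
$$

$$
\mu^\star_s=\sum_a\pi^\star(a\mid s)\,\mu^\star_{s,a},\qquad
u(s)\mu_s=\sum_a\pi^\star(a\mid s)\,u(s,a)\,\mu_{s,a}. \tag{6}
$$

Taking total masses in the last identity gives $u(s)=\sum_a\pi^\star(a\mid s)u(s,a)$.

For finite $K$, define

$$
Y_v=(W^\star+W_2+\dots+W_K)/K,
$$

with independent $W^\star\sim\mu_v^\star$ and $W_2,\dots,W_K\sim\mu_v$. For $K=\infty$, set $Y_v=h(v)$.

For a function $F(s,a)$, write

$$
\|F\|^2=\mathbb E^\star\sum_{t<T}F(S_t,A_t)^2,\qquad
F^\circ(s,a)=F(s,a)-\sum_{a'}\pi^\star(a'\mid s)F(s,a').
$$

Then $\|\cdot\|$ is a seminorm, and $\|F^\circ\|\le\|F-c\|$ for every function $c$ of the state alone. For a function on nodes, put $\Delta F(s,a)=F(s,a)-F(s)$. Inside $\|\cdot\|$, a bare factor $u$ means $u(s)$.

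A selection rule has *profile* $\psi_s:[1,B]\to(0,\infty)$, assumed continuous, if

$$
Q(a\mid s)=q(a\mid s)\,u(s)\,\mathbb E[Z\psi_s(Z)\mid s,a].
$$

Let $\underline\psi_s$ and $\overline\psi_s$ be its minimum and maximum. Put $r=Q/\pi^\star$ and $D=\mathrm{KL}(\mathbb P^\star\|\widehat{\mathbb P})$. By data processing, $D$ bounds the terminal KL.

**Lemma C.1.** *With rollout weights, $r(s,a)=\mathbb E\psi_s(Y_{s,a})$ and $g_K(s,a)=\mathbb EY_{s,a}$. Moreover,*

$$
\|(r-1)/\overline\psi\|^2\le2D\le\|(r-1)/\underline\psi\|^2.
$$

*Proof.* For finite $K$, symmetry of the rollouts gives

$$
\mathbb E[Zf(Z)\mid s,a]=\mathbb E[W_1f(Z)\mid s,a]=h(s,a)\,\mathbb Ef(Y_{s,a}).
$$

The two outer expressions also agree for $K=\infty$. Take $f=\psi_s$ and $f(z)=z$ to obtain the two identities.

Both processes use $\rho$ and $P$, and $r(s,\cdot)$ has mean one under $\pi^\star$. The chain rule therefore gives

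$$
D=\mathbb E^\star\sum_{t<T}\ell(r(S_t,A_t)),\qquad \ell(r)=r-1-\log r.
$$

Both $r(s,a)$ and its mean $1$ lie in $[\underline\psi_s,\overline\psi_s]$. Apply Taylor's theorem with $\ell(1)=\ell'(1)=0$ and $\ell''(r)=r^{-2}$. ∎

### C.2 From one step to the whole trajectory

#### Step 1: total movement of the reward law

For $z\in[1,B]$, define the centered tails

$$
G_z(v)=\mu_v((z,B])-\tfrac12,\qquad x_z(v)=\mu_v^\star((z,B])-\tfrac12.
$$

**Lemma C.2.** *For every host and every $z$, we have $\|u\,\Delta G_z\|\le1$ and $\|u\,\Delta x_z\|\le2$.*

*Proof.* Drop the subscript $z$ and define two potentials on nodes:

$$
\Phi_0=(2G^2+\tfrac12)u^2\in[0,1],\qquad \Phi_1=(2x^2+\tfrac72)u^2\in[0,4].
$$

*Token updates.* By (5), the values of $h$, $G$ and $m=hx$ at $(s,a)$ are the $P$-averages of their values at the next state.

As a function of $(G,h)$, we have $\Phi_0=(2G^2+\frac12)/h^2$. Its Hessian has first diagonal entry $4/h^2$ and determinant $(12-16G^2)/h^6$.

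As a function of $(m,h)$, we have $\Phi_1=2m^2/h^4+7/(2h^2)$. Its Hessian has first diagonal entry $4/h^4$ and determinant $(84-96x^2)/h^8$.

These quantities are positive on the respective convex domains $\{|G|\le\frac12,\,h\ge1\}$ and $\{|m|\le h/2,\,h\ge1\}$. By Jensen's inequality, a token update does not decrease either potential in expectation.

*Order decisions.* Fix $s$ and average over $a\sim\pi^\star(\cdot\mid s)$. Primes denote values at $(s,a)$. By (6), the increments of $u$, $x$ and $y=uG$ have mean zero.

We have $\Phi_0=2y^2+u^2/2$ and $u\Delta G=\Delta y-G'\Delta u$, with $|G'|\le\frac12$. Hence

$$
\mathbb E\Delta\Phi_0=\mathbb E\big[2(\Delta y)^2+\tfrac12(\Delta u)^2\big]\ge\mathbb E(u\Delta G)^2.
$$

For $\Phi_1$, put $\xi=u\Delta x$ and $\eta=\Delta u$. Then $\Delta(xu)=\xi+x'\eta$. Since $\xi$ and $\eta$ have mean zero, $u\,\mathbb E\Delta(xu)=\mathbb E[\xi\eta]$. Expanding the square gives

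$$
\mathbb E\Delta(x^2u^2)=\mathbb E\big[(\xi+x'\eta)^2+2x\xi\eta\big].
$$

Consequently,

$$
\mathbb E\Delta\Phi_1-\mathbb E\xi^2
=\mathbb E\big[\xi^2+4(x+x')\xi\eta+(2x'^2+\tfrac72)\eta^2\big].
$$

The quadratic form is nonnegative, because $|x|,|x'|\le\frac12$ implies

$$
4(x+x')^2\le1+4|x'|+4x'^2\le2x'^2+\tfrac72.
$$

*Summation.* Adding over both kinds of step gives

$$
\|u\Delta G\|^2\le\mathbb E^\star[\Phi_0(S_T)-\Phi_0(S_0)]\le1,\qquad
\|u\Delta x\|^2\le\mathbb E^\star[\Phi_1(S_T)-\Phi_1(S_0)]\le4.
$$

This proves the lemma. ∎

#### Step 2: state-dependent Lipschitz functions

**Proposition C.3 (Transfer).** *For each state $s$, let $f_s$ be Lipschitz on $[1,B]$ with constant at most $L\,u(s)/d$. Then $F(s,a)=\mathbb Ef_s(Y_{s,a})$ satisfies*

$$
\|F^\circ\|\le(1+1/K)L.
$$

*In particular, if the functions $\psi_s/\underline\psi_s$ satisfy this Lipschitz bound, then $D\le\frac12(1+1/K)^2L^2$.*

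*Proof.* On the line, the quantile coupling of two laws has expected distance equal to the integral of the absolute difference of their tails. Couple the summands of $Y_{s,a}$ and $Y_s$ in this way, independently across summands. This gives

$$
\mathbb E|Y_{s,a}-Y_s|\le\int_1^B\big(\gamma|\Delta x_z|+\alpha|\Delta G_z|\big)\,dz.
$$

The bound also holds for $K=\infty$, since $\Delta h=\int_1^B\Delta G_z\,dz$.

Take $c(s)=\mathbb Ef_s(Y_s)$. Minkowski's integral inequality and Lemma C.2 yield

$$
\|F^\circ\|\le\|F-c\|\le\frac Ld\int_1^B\big(\gamma\|u\Delta x_z\|+\alpha\|u\Delta G_z\|\big)\,dz\le(2\gamma+\alpha)L.
$$

Here $2\gamma+\alpha=1+1/K$. For $f_s=\psi_s/\underline\psi_s$ we have $F^\circ=(r-1)/\underline\psi$, so Lemma C.1 gives the last claim. ∎

### C.3 Proof of Theorem 3.1

Fix a state and write $h=h(s)$. The weights $Z_1,\dots,Z_N$ are i.i.d. in $[1,B]$ with mean $h$. Put $V=Z_2+\dots+Z_N$. By exchangeability,

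$$
Q(a\mid s)=N\,\mathbb E\Big[\mathbf 1\{a_1=a\}\frac{Z_1}{Z_1+V}\Big].
$$

So Soft-BoN has the decreasing profile

$$
\psi(z)=Nh\,\mathbb E\frac1{z+V}.
$$

**Lemma C.4.** *For any i.i.d. weights in $[1,B]$ with mean $h$, and all $z\in[1,B]$:*

*(a) $\psi(B)\le1\le\psi(1)\le(1+\lambda)\psi(B)$.*

*(b) $(1+\lambda)^{-2}\le-Nh\,\psi'(z)\le(1+\lambda)^3\psi(B)$.*

*(c) $-\psi'(z)\le\psi(B)\,\omega(z)$, where $\omega(z)=\dfrac{B+N-1}{(z+N-1)^2}$ has integral $\lambda$ over $[1,B]$.*

*Proof.* Since $1+V\ge N$,

$$
1+V\le Z_1+V\le B+V\le(1+\lambda)(1+V). \tag{7}
$$

Together with $\mathbb E[Z_1\psi(Z_1)]=h$, this proves (a).

We have $-\psi'(z)=Nh\,\mathbb E(z+V)^{-2}$. The lower bound in (b) follows from Jensen's inequality and $z+(N-1)h\le Nh(1+\lambda)$. For the upper bound, independence, (7) and exchangeability give

$$
\begin{aligned}
-\psi'(z)&\le N\,\mathbb E\frac{Z_1}{(1+V)^2}
\le(1+\lambda)^2N\,\mathbb E\frac{Z_1}{(Z_1+V)^2}\\
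&=(1+\lambda)^2\,\mathbb E\frac1{Z_1+V}
\le(1+\lambda)^3\,\mathbb E\frac1{B+V}
=\frac{(1+\lambda)^3\psi(B)}{Nh}.
\end{aligned}
$$

Finally, $(B+V)/(z+V)^2$ decreases in $V$, and $V\ge N-1$. Thus $(z+V)^{-2}\le\omega(z)/(B+V)$, which proves (c). ∎

**The two bounds in (2).** By Lemma C.4(b), Proposition C.3 applies with $L=\lambda(1+\lambda)^3$. This gives the first bound.

The second follows the argument of [1, 2]. Jensen's inequality gives $r(s,a)\ge Nh/(g_K(s,a)+(N-1)h)$. Hence

$$
-\log r(s,a)\le\frac{g_K(s,a)-h}{Nh}.
$$

The $\pi^\star$-average of the right side equals $\operatorname{Var}(Z_1)/(Nh^2)$. It is at most $(B-h)(h-1)/(Nh^2)$, and so at most $\sinh^2(\beta/2)/N$. Sum over the $T$ steps.

**Bound (3).** For $K=1$, Lemma C.1 and (6) give $r(s,a)=\int\psi_s\,d\mu^\star_{s,a}$ and $1=\int\psi_s\,d\mu_s^\star$. Therefore

$$
r-1=\int_1^B\psi_s'(z)\,\Delta x_z\,dz.
$$

For a deterministic host, (5) and (6) make $x_z(S_t)$ a $\mathbb P^\star$-martingale in $[-\frac12,\frac12]$. Orthogonality of its increments gives $\|\Delta x_z\|\le\frac12$. Lemmas C.1 and C.4(c) now yield

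$$
\sqrt{2D}\le\int_1^B\omega(z)\,\|\Delta x_z\|\,dz\le\lambda/2.
$$

**The lower bound.** Take $T=1$ and two actions with distinct outputs. They have $W=1$ and $W=B$, with base probabilities $B/(B+1)$ and $1/(B+1)$. The weights are exact for every $K$, the policy $\pi^\star$ is uniform, and $h<2$.

The function $V\mapsto1/((1+V)(B+V))$ is convex. Jensen's inequality and $1+(N-1)h\le Nh$ give

$$
\psi(1)-\psi(B)=Nhd\,\mathbb E\frac1{(1+V)(B+V)}
\ge\frac d{B+(N-1)h}\ge\frac\lambda{2+\lambda}.
$$

The total variation distance between $Q$ and $\pi^\star$ is $(\psi(1)-\psi(B))/4$. Pinsker's inequality completes the proof. ∎

### C.4 Proof of Theorem 3.2

#### Step 1: the uniform expansion

Put $e_s(z)=\psi_s(z)+z\,u(s)/N$ and $\delta=(1+\lambda)^3-1$. Since $1-(1+\lambda)^{-2}\le2\lambda\le\delta$, Lemma C.4(a,b) gives $|e_s'|\le\delta\,u(s)/N$. With $F(s,a)=\mathbb Ee_s(Y_{s,a})$, Lemma C.1 gives

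$$
r-1=-u\,g_K^\circ/N+F^\circ,\qquad \|u\,g_K^\circ\|^2=\mathcal E_K.
$$

Assume $\lambda\le1$. Proposition C.3, applied to $e_s$ and to $\psi_s$, yields

$$
\|F^\circ\|\le2\delta\lambda\le14\lambda^2,\qquad
\|r-1\|\le2\lambda(1+\lambda)^3\le16\lambda.
$$

The profile lies in $[(1+\lambda)^{-1},1+\lambda]$. So Lemma C.1 gives

$$
\big|\sqrt{2D}-\|r-1\|\big|\le\lambda\|r-1\|\le16\lambda^2.
$$

The triangle inequality proves (4).

Any host can be enlarged so that its state and output record the whole trajectory. This leaves $D$ and $\mathcal E_K$ unchanged and makes the terminal KL equal to $D$. Since (4) is uniform over hosts, $c_K$ exists and

$$
c_K=\tfrac12\sup\mathcal E_K,
$$

with the supremum over deterministic hosts.

#### Step 2: upper bounds

Let the host be deterministic and put $b=1/B$. By (6), $u(S_t)$ is a $\mathbb P^\star$-martingale in $[b,1]$. Since $g_\infty=h$,

$$
\sqrt{\mathcal E_\infty}\le\|u(s)h(s,a)-1\|=\|h(s,a)\Delta u\|\le B(1-b)/2=d/2.
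$$

For $K=1$, extend $g_1(v)=\int w\,\mu_v^\star(dw)$ to all nodes and put $U=(B+1-g_1)/B$. Then $U(S_t)$ is also a martingale in $[b,1]$. Integrating the inequality $1/w\le(B+1-w)/B$, valid on $[1,B]$, against $\mu_v^\star$ gives $u\le U$. Hence

$$
\mathcal E_1=B^2\|u\,\Delta U\|^2\le B^2\|U(s)\,\Delta U\|^2.
$$

Let $\Gamma(y)=(y-b)(1-y^3)/3$, which is nonnegative on $[b,1]$. For $y,\tilde y\in[b,1]$, direct expansion gives

$$
\Gamma(y)+\Gamma'(y)(\tilde y-y)-\Gamma(\tilde y)
=(\tilde y-y)^2\Big[y^2+\frac{(\tilde y+2y)(\tilde y-b)}3\Big]\ge y^2(\tilde y-y)^2.
$$

Apply this to consecutive values of $U(S_t)$, take expectations and sum. The linear terms vanish, leaving $\mathcal E_1\le B^2\max\Gamma$.

For general $K$, we have $g_K=\gamma g_1+\alpha g_\infty$. Thus

$$
\sqrt{\mathcal E_K}\le\gamma\sqrt{\mathcal E_1}+\alpha\sqrt{\mathcal E_\infty}. \tag{8}
$$

#### Step 3: an extremal host

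Fix $y_0\in(b,1)$ and put $\theta=(1-y_0)/T$ and $y_t=y_0+t\theta$. The host starts in a *live* state and offers two actions in each live state.

- *Stop* leads, with no further choices, to an output with $W=B$.
- *Go* leads to the next live state.

The live state at time $T$ has $W=1$. At time $t$, set

$$
q(\text{go})=\frac{B-1/y_t}{B-1/y_{t+1}}\in(0,1).
$$

Backward induction gives $h=1/y_t$ at the live state, and so

$$
\pi^\star(\text{go})=\frac{y_t-b}{y_{t+1}-b}.
$$

Under $\mathbb P^\star$, the process is live at time $t$ with probability $(y_0-b)/(y_t-b)$. Since $W\in\{1,B\}$, we have $U=u$ at every node. Therefore

$$
g_K(\text{stop})-g_K(\text{go})=B(y_{t+1}-b)(\gamma+\alpha/y_{t+1}).
$$

Substitution in the definition of $\mathcal E_K$ gives

$$
\mathcal E_K=B^2(y_0-b)\sum_{t<T}\theta\,y_t^2\Big(\gamma+\frac\alpha{y_{t+1}}\Big)^2
\ \xrightarrow[T\to\infty]{}\ B^2(y_0-b)\int_{y_0}^1(\alpha+\gamma y)^2\,dy.
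$$

For $K=1$ the limit is $B^2\Gamma(y_0)$, and for $K=\infty$ it is $B^2(y_0-b)(1-y_0)$. Maximizing over $y_0$ matches both upper bounds and gives the stated $c_1$ and $c_\infty$.

Since $\alpha+\gamma y\ge y$, we also get $c_K\ge c_1$. Finally, $(1-y^3)/3<1-y$ on $[b,1)$, so $c_1<c_\infty$. By (8), $c_K<c_\infty$ whenever $\gamma>0$. ∎

### C.5 Proof of Theorem 3.3

The Soft-BoN profile and Lemma C.4 hold for these weights too. By unbiasedness, $r(s,a)$ is an average of values of $\psi_s$. Thus $\log r(s,\cdot)$ ranges over an interval of length at most $\log(1+\lambda)\le\lambda$. Hoeffding's lemma gives

$$
\mathrm{KL}(\pi^\star\|Q)=\log\mathbb E_{\pi^\star}e^{\log r}-\mathbb E_{\pi^\star}\log r\le\lambda^2/8.
$$

The chain rule proves the upper bound.

For the lower bound, give every state two equally likely actions, $0$ and $1$, and let the output record all actions. Choose the constant reward for which $W=h=(B+1)/2$. Then $\pi^\star$ is uniform. Action $0$ receives weight $h$. Action $1$ receives a weight $Z$ equal to $1$ or $B$ with equal probability. With $Z$ independent of $V$,

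$$
r(0)-r(1)=N\,\mathbb E\Big[\frac h{h+V}-\frac Z{Z+V}\Big]
=\frac{Nd^2}4\,\mathbb E\frac V{(1+V)(h+V)(B+V)}.
$$

For $N\ge2$ we have $V/(1+V)\ge\frac12$. Jensen's inequality and $B\le2h$ give

$$
\mathbb E\frac1{(h+V)(B+V)}\ge\frac1{N(N+1)h^2}.
$$

Hence $r(0)-r(1)\ge\tanh^2(\beta/2)/(2(N+1))$. By Pinsker's inequality, each step has KL at least $(r(0)-r(1))^2/8$. Both output laws are $T$-fold products, so these errors add. ∎

### C.6 Proof of Theorem 3.4

Fix a state, and let $Z$ have the unconditional law of a candidate's weight, with mean $h$. A current candidate of weight $z$ survives one proposal with probability

$$
\tau(z)=\mathbb E(1-Z/z)_+.
$$

Note that $\tau(1)=0$ and $\tau'(z)=z^{-2}\,\mathbb E[Z\mathbf 1\{Z<z\}]$ almost everywhere.

After $n$ candidates, the retained action–weight pair has density $z\chi_n(z)$ relative to a fresh pair. Here $\chi_1(z)=1/z$, and splitting into survival and replacement gives

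$$
\chi_{n+1}(z)=\tau(z)\chi_n(z)+\mathbb E[\chi_n(Z)\min\{Z/z,1\}]. \tag{9}
$$

This recursion defines Lipschitz functions on all of $[1,B]$. The profile is $\psi=h\chi_N$.

We claim that $\chi_n'(z)=-n\tau(z)^{n-1}/z^2$ almost everywhere. This holds for $n=1$. If it holds for $n$, Fubini's theorem gives

$$
\mathbb E\big[(\chi_n(Z)-\chi_n(z))Z\mathbf 1\{Z<z\}\big]
=\int_1^zn\tau(y)^{n-1}\tau'(y)\,dy=\tau(z)^n.
$$

Differentiating (9) then yields

$$
\chi_{n+1}'=\tau\chi_n'-\tau^n/z^2=-(n+1)\tau^n/z^2,
$$

which proves the claim.

At $z=B$ we have $\tau(B)=1-h/B$. Since $\mathbb E[Z\chi_n(Z)]=1$, recursion (9) becomes $\chi_{n+1}(B)=\tau(B)\chi_n(B)+1/B$. Thus, for $N\ge2B$,

$$
\underline\psi=\psi(B)=1-(1-h/B)^N\ge1-e^{-2}.
$$

The function $w\mapsto(1-w/z)_+$ is convex, so it lies below its chord on $[1,B]$. This gives

$$
\tau(z)\le\frac{B-h}d\Big(1-\frac1z\Big).
$$

For $N\ge2B$, the function $(1-1/z)^{N-1}/z^2$ increases on $[1,B]$, and $h^2(1-h/B)^{N-1}$ decreases on $[1,B]$. Therefore

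$$
d\,h\,|\psi'(z)|\le\frac{Nd}{B^2}\,h^2(1-h/B)^{N-1}\le\frac NB\,(1-1/B)^N.
$$

Proposition C.3 applies with $L=(N/B)(1-1/B)^N/(1-e^{-2})$. It gives $D\le2L^2$, and $2/(1-e^{-2})^2<3$. ∎
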